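# Order Six Is the Limit of Thompson Sampling with the Infinite Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how far the no-regret guarantee for the infinite Gaussian process (∞-GP) of Zhang, Ren and Peng (2026) can extend. The guarantee was proposed for all Lipschitz objectives. We show that, already on an interval with Gaussian noise, the ∞-GP posterior can learn a Lipschitz objective only if it is an entire function of order at most six. Among objectives of regular growth, six is also the exact threshold for Thompson Sampling (TS) from the posterior of the expected reward. For example, TS with slowly decaying exploration is no-regret on $e^{-x^6}$, but it has linear regret on $e^{-x^7}$ under every exploration schedule. The failure occurs even when the reward density is learned in total variation at a nearly parametric rate. We find the limit law of the error exponent and show that a simple trimming step removes the threshold.

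## 1. Introduction

Bayesian optimization (BO) maximizes an unknown objective by fitting a *surrogate model* to noisy evaluations and applying an *acquisition policy* to the fit. The standard surrogate is a Gaussian process (GP). Zhang, Ren and Peng (2026), henceforth ZRP, replace it by a Dirichlet process mixture of GP surfaces, the ∞-GP, with priors on all hyperparameters. They argue that its posterior approaches the true reward density in total variation distance (TVD), and conclude that TS is no-regret for every Lipschitz objective.

However, TS acts on the mean of the reward distribution, and TVD does not control a mean. A Dirichlet process always leaves a little weight on surfaces that explain no observation. In the ∞-GP, these unused surfaces share their amplitude with the surface that fits the data. If fitting the data requires a large amplitude, they can dominate the mean while barely changing the density.

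Our objective is to locate exactly where this happens. Table 1 summarizes the answer. The lower bound holds for a fixed objective, for the exact posterior, and for all values of the constants in the prior.

**Table 1.** Regret on $[-1,1]$ with standard Gaussian noise.

| Source | Surrogate | Objective | Exploration rate | Regret |
|---|---|---|---|---|
| Claim of ZRP | ∞-GP | Lipschitz | $n^{-\lambda}$ | $o(n)$ |
| Theorem 2(a) | ∞-GP | regular order $\le6$ | $1/\log n$ | $o(n)$ |
| Theorem 2(b) | ∞-GP | regular order $>6$, a suboptimal endpoint | any | $\Omega(n)$ |
| Corollary 1 | GP, or trimmed ∞-GP | any finite order | $n^{-1/3}$ | at most $n^{2/3+o(1)}$ |

### 1.1. Related Works

The ∞-GP builds on the spatial Dirichlet process of Gelfand et al. (2005). Pati et al. (2013) prove consistency of conditional densities under related priors. Known failures of Dirichlet priors concern a location parameter (Diaconis and Freedman 1986), the number of components (Miller and Harrison 2013), or a diverging concentration parameter (Linero 2026). In our setting the density is learned and all observations lie on one surface, yet the regression function is not learned.

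Xu and Stein (2017) and Karvonen et al. (2020) study how an estimated GP amplitude responds to the smoothness of the truth. Van der Vaart and van Zanten (2011) and Karvonen and Oates (2026) establish other limitations of the squared exponential kernel. These works concern a single GP, which Corollary 1 shows has no threshold at six.

TS can fail under approximate inference (Phan et al. 2019) and, for exponentially long horizons, in high-dimensional linear bandits (Hamidi and Bayati 2020). Recent lower bounds for GP-TS concern the dependence on the failure probability (Takeno and Iwazaki 2026) and a logarithmic factor in simple regret (Wang et al. 2026). We know of no earlier threshold of the present kind.

We borrow the method of excluding a set by comparing its prior mass with the marginal likelihood (Ghosal and van der Vaart 2007, Castillo 2008). The collapse of a random concentration parameter, which underlies our limit law, appears in Ascolani et al. (2023).

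Section 2 formulates the problem. Section 3 presents the results on the posterior and on regret, and Section 4 concludes. All proofs are in the Appendix.

## 2. Problem Formulation and Background

Let $\mathcal X=[-1,1]$, with supremum norm $\|\cdot\|$. Rewards are $y_i=\mu^*(x_i)+\epsilon_i$, where the $\epsilon_i$ are independent $N(0,1)$. Write $f^*(y|x)$ for the reward density and $\mathcal H_n$ for the history of $n$ rounds. The regret is
$$\mathcal R_n=\mathbb E\sum_{i\le n}\big(\max\mu^*-\mu^*(x_i)\big).$$

### 2.1. The ∞-GP and Thompson Sampling

We use the prior $\Pi$ of ZRP. Its hyperparameters are independent: $\beta$ is Gaussian, $\tau^2$ and $\sigma^2$ are inverse gamma, $\phi$ is uniform on $(0,b_\phi]$, and $\nu$ is gamma with shape $a_\nu$ and rate $b_\nu$. Given these, draw independently
$$V_l\sim\mathrm{Beta}(1,\nu),\qquad \xi_l\sim\mathcal{GP}(0,\sigma^2K_\phi),\qquad K_\phi(x,x')=e^{-\phi(x-x')^2}.$$
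Put $w_l=V_l\prod_{j<l}(1-V_j)$ and $g_l(x)=\beta x+\xi_l(x)$. Let $\theta$ collect all these variables, and let $\varphi_\tau$ be the $N(0,\tau^2)$ density. The modeled density and its mean are
$$f_\theta(y|x)=\sum_lw_l\,\varphi_\tau(y-g_l(x)),\qquad \mu_\theta=\sum_lw_lg_l .$$
Let $\Pi_n$ be the posterior given $\mathcal H_n$.

A *schedule* is a deterministic sequence $\zeta_n\in[0,1]$. In round $n$, **TS** plays a uniform point with probability $\zeta_n$. Otherwise it draws $\theta\sim\Pi_{n-1}$ and plays a maximizer of $\mu_\theta$.

**Remark 1 (The Sampling Rule).** This is the rule defined at the start of Section 4.2 of ZRP and analyzed in the proof of their Lemma 1. Their pseudocode instead maximizes one surface chosen by an urn scheme. Our lower bound does not address that rule, or the finitely truncated model.

### 2.2. The Order of an Objective

An entire function $f$ has order at most $\rho$ if $\log|f(z)|\le|z|^{\rho+o(1)}$ as $|z|\to\infty$. Let $E_k(f)$ be the distance in $\|\cdot\|$ from $f$ to the polynomials of degree less than $k$. By the Bernstein–Varga theorem (Varga 1968), a continuous $f$ on $\mathcal X$ extends to an entire function of order at most $\rho\in(0,\infty)$ if and only if $E_k(f)\le k^{-(1/\rho-o(1))k}$.

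**Definition 1.** A function $f$ has *regular order* $\rho\in(0,\infty)$ if $E_k(f)=k^{-(1/\rho+o(1))k}$.

For each integer $q\ge1$, the function $e^{-x^q}$ has regular order $q$ (Appendix EC.6).

## 3. Theoretical Analysis: A Threshold at Order Six

The threshold comes from comparing two exponents. Fitting an objective of order $\rho>2$ to accuracy $n^{-1/2}$ takes a degree $k$ with $k^{-k/\rho}\approx n^{-1/2}$. At that degree a GP surface has size about $\sigma k^{-k/2}$, so the fit needs $\sigma\approx n^{(\rho-2)/4}$. The unused surfaces have weight up to about $1/n$. Their contribution can therefore diverge when $(\rho-2)/4>1$, that is, when $\rho>6$.

### 3.1. The Posterior of the Expected Reward

Divide $\mathcal X$ into $\lceil\log^5n\rceil$ equal cells. For $0<r<1/2$, call the design *$r$-spread* at time $n$ if every cell contains at least $n^{2r}$ of $x_1,\dots,x_n$. Let $T$ be the Pareto variable with $\mathbb P(T>t)=t^{-a_\nu}$ for $t\ge1$.

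**Proposition 1 (Structure of the Posterior).** *Let $\mu^*$ have regular order $\rho>2$. Put $s=(\rho-2)/4$ and fix $0<\eta<1/4$. There is $r<1/2$ such that the following holds uniformly over all policies, outside an event of probability $O(n^{-2}+n^{6\eta-s})$.*

*If the design is $r$-spread, then $\Pi_n\ge(1-o(1))\tilde\Pi_n$, where $\tilde\Pi_n$ is a probability measure under which*
$$\mu_\theta=\mu^*+e+\sigma n^{-T_n}\chi,\qquad n^{s-\eta}\le\sigma\le n^{s+\eta},\qquad\phi\ge(\log n)^{-C}.$$
*Both $\|e\|$ and $\sup_x\delta_{\rm TV}(f_\theta(\cdot|x),f^*(\cdot|x))$ are at most $n^{-1/2+\eta}$. The variable $T_n$ is independent of $(\sigma,\phi)$ and has a nonrandom law converging to that of $T$. Given $(\sigma,\phi,T_n)$, the function $\chi$ has law $\mathcal{GP}(0,K_\phi)$.*

Thus a posterior draw of the mean is the objective plus a multiple of a *prior* path, up to a small error. The proof is in Appendix EC.3.

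**Theorem 1 (What the ∞-GP Can Learn).** *Consider any policy that plays an independent uniform point in round $n$ with probability $\zeta_n=n^{-o(1)}$. This includes i.i.d. uniform design.*

*(a) Suppose that $\mu^*$ is Lipschitz and $\Pi_n(|\mu_\theta(0)-\mu^*(0)|>1)\to0$ in probability. Then $\mu^*$ is entire of order at most six.*

*(b) Suppose that $\mu^*$ has regular order $\rho>2$. For every $t>-1/2$, in probability,*
$$\Pi_n\Big(\sup_x\delta_{\rm TV}\big(f_\theta(\cdot|x),f^*(\cdot|x)\big)>n^t\Big)\to0,$$
$$\Pi_n\big(\|\mu_\theta-\mu^*\|>n^t\big)\to1-\max\Big\{1,\frac{\rho-2}4-t\Big\}^{-a_\nu}.$$

The proof is in Appendix EC.4. By part (b), the mean is learned at a nearly parametric rate for $2<\rho\le4$. For $4<\rho<6$, its exact contraction exponent is $(6-\rho)/4$. At $\rho=6$ it is still consistent. For $\rho>6$, a limiting fraction $1-(4/(\rho-2))^{a_\nu}$ of posterior draws diverges.

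### 3.2. Regret Analysis

Reducing exploration does not rescue TS. A diverging draw is essentially a prior path, so maximizing it explores the whole interval. This keeps the design spread, which keeps the amplitude large.

**Theorem 2 (Sharp Regret Threshold).** *Let $\mu^*$ have regular order $\rho$.*

*(a) If $\rho\le6$, then TS with $\zeta_n=1/\log(n+2)$ has $\mathcal R_n=o(n)$. If $\zeta_n\asymp n^{-\lambda}$ with $0<\lambda<1$ and $\max\{\rho,2\}<6(1-\lambda)^2$, then $\mathcal R_n=O(n^{1-c})$ for some $c>0$.*

*(b) If $\rho>6$ and some endpoint of $\mathcal X$ is not a maximizer of $\mu^*$, then for every schedule, including $\zeta_n\equiv0$,*
$$\liminf_{n\to\infty}\mathcal R_n/n>0.$$

The proof is in Appendix EC.5.

**Remark 2 (Relation to the Guarantee of ZRP).** Our instances satisfy all the assumptions that ZRP place on the true reward. Their Assumption 3 also imposes a stretched-exponential tail bound on the *surrogate*. Their Remark 3 asserts that the ∞-GP satisfies this bound, and their proof uses it uniformly in $n$. This is the step that fails: with probability bounded away from zero, a posterior draw puts weight at least $n^{-1-\eta}$ on prior paths of amplitude at least $n^{s-\eta}$.

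Theorem 2 also holds for their variant TS(D), in which the $n$-th action is rounded by $O(n^{-\lambda_2})$. The proof only counts visits to intervals much longer than this rounding error.

Call a surface *tame* if $\|g_l\|\le\log n$, and *wild* otherwise. Define the trimmed mean $\bar g=\sum_{l\text{ tame}}w_lg_l$.

**Corollary 1 (Removing the Threshold).** *Let $\mu^*$ be entire of any finite order, and let $\zeta_n\asymp n^{-\lambda}$ with $0<\lambda<1$. If TS maximizes $\bar g$ in place of $\mu_\theta$, then $\mathcal R_n=O(n^{1-\lambda}+n^{(1+\lambda)/2+o(1)})$. The same bound holds for ordinary TS with a single GP ($w_1=1$) and the same hyperpriors.*

In particular, on $e^{-x^7}$ the single GP is no-regret and the ∞-GP is not.

## 4. Concluding Remarks

Sharing a learned amplitude between used and unused surfaces prevents the ∞-GP from learning Lipschitz objectives other than entire functions of order at most six. Among objectives of regular order, six is attained, and no exploration schedule takes TS beyond it.

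Our analysis is one-dimensional and uses Gaussian noise. It is also asymptotic: the exponents converge very slowly, so the results do not predict the horizon at which the failure appears. We leave the threshold in higher dimensions open.

# Appendix

Throughout, $n$ is large and
$$L=\log n,\qquad Q=L^2/\log L,\qquad\bar\rho=\max\{\rho,2\}.$$
Constants $c,C>0$ and $o(\cdot)$ terms may depend on $\mu^*$, the prior and fixed exponents. They never depend on the policy or on $\theta$.

Let $\Lambda_n(\theta)=\prod_{i\le n}f_\theta(y_i|x_i)/f^*(y_i|x_i)$ and $M_n=\int\Lambda_n\,d\Pi$, so that $d\Pi_n=\Lambda_n\,d\Pi/M_n$. Let $P_\theta$ be the law of the history when the same policy receives rewards from $f_\theta$. For any event $\mathcal G$ determined by $\mathcal H_n$ and any parameter set $F$,
$$\mathbb E\big[1_{\mathcal G}M_n\Pi_n(F)\big]=\int_FP_\theta(\mathcal G)\,d\Pi.\tag{1}$$
Since $\Pi(1-w_1\le u\mid\nu)=u^\nu$, we also have
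$$\Pi(1-w_1\le e^{-v})=(1+v/b_\nu)^{-a_\nu}.\tag{2}$$

We use two classical facts about a polynomial $p$ of degree at most $k$. Markov's inequality gives $\|p'\|\le k^2\|p\|$. Bernstein's growth bound gives $|p(z)|\le3^k\|p\|$ for $|z|\le1$, so each coefficient of $p$ is at most $3^k\|p\|$ in absolute value.

## EC.1. Gaussian Estimates and the Marginal Likelihood

Comparing covariances gives the standard expansion of $\xi\sim\mathcal{GP}(0,\sigma^2K_\phi)$:
$$\xi(x)=e^{-\phi x^2}\sum_{j\ge0}\sigma_jZ_jx^j,\qquad\sigma_j=\sigma(2\phi)^{j/2}/\sqrt{j!},\tag{3}$$
where the $Z_j$ are independent $N(0,1)$. In particular, $\xi$ is entire and has full support in $C(\mathcal X)$.

**Lemma 1.** *The following hold uniformly in $\sigma>0$ and $0<\phi\le b_\phi$.*

*(a) There is a variable $B$ with $\mathbb P(B>t)\le Ce^{-ct^2}$ such that $\|\xi\|\le B\sigma$ and $E_k(\xi)\le B\sigma(C\phi/k)^{k/2}$ for all $k\ge1$.*

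*(b) For every function $h$, every $\delta>0$ and every $k\ge1$,*
$$\log\mathbb P(\|\xi-h\|\le\delta)\le-k\log(\sigma/\delta)+\tfrac{k^2}4\log(k/\phi)+Ck^2.$$

*(c) If $\sigma=1$ and $0<\delta<1/2$, then $\mathbb P(\|\xi\|\le\delta)\ge\exp(-C\log^2(1/\delta))$.*

*Proof.* (a) The $j$-th Taylor coefficient $a_j$ of $\xi$ is centered Gaussian with variance $\sigma^2\phi^j(2j)!/(j!)^3\le\sigma^2(4\phi)^j/j!$. Hence
$$B_0=\sup_j\frac{|a_j|\sqrt{j!}}{\sigma(16\phi)^{j/2}}\quad\text{satisfies}\quad\mathbb P(B_0>t)\le2\sum_je^{-4^jt^2/2}.$$
Since $j!\ge k!(j-k)!$, we have $\sum_{j\ge k}|a_j|\le CB_0\sigma(16\phi)^{k/2}/\sqrt{k!}$. Take $B=CB_0$ and use $k!\ge(k/e)^k$.

(b) Condition on the $Z_j$ with $j\ge k$. Any two values of $(Z_j)_{j<k}$ satisfying the event give polynomials $\sum_{j<k}\sigma_jZ_jx^j$ at distance at most $C\delta$. So each $Z_j$ is confined to an interval of length at most $C3^k(\delta/\sigma)(k/\phi)^{j/2}$. Multiply these lengths.

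(c) We have $\sigma_j\le C8^{-j}$, so it suffices that $|Z_j|\le c\delta4^j$ for all $j$. The first $O(\log(1/\delta))$ conditions each have probability at least $c\delta$. The others hold jointly with probability at least $c$. ∎

Write $B_l$ for the variable $B$ attached to $\xi_l$.

**Lemma 2.** *Each of the following holds outside an event of probability $O(n^{-2})$.*

*(a) If $\mu^*$ is entire of order at most $\rho\in(0,\infty)$, then $\log M_n\ge-(\rho\bar\rho/16+o(1))Q$.*

*(b) If $\mu^*$ is Lipschitz, then $\log M_n\ge-C\sqrt n\,L$.*

*Proof.* Put $d=g_1-\mu^*$ and $F=\{\|d\|\le\delta,\ 1\le\tau^2\le1+1/n,\ w_1\ge1-1/n\}$. On $F$,
$$\log\Lambda_n\ge-C-n\delta^2/2+\sum_i\epsilon_id(x_i).$$
Apply Jensen's inequality under $\Pi(\cdot|F)$. The average of $d$ is a deterministic function bounded by $\delta$. The resulting sum is therefore a sub-Gaussian martingale, and it is at least $-2\delta\sqrt{nL}$ with probability at least $1-n^{-2}$. Using (2) and independence,
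$$\log M_n\ge\log\Pi(\|d\|\le\delta)-n\delta^2-CL.\tag{4}$$
From now on restrict to $|\beta|\le1$, and put $h(x)=e^{\phi x^2}(\mu^*(x)-\beta x)$.

(a) Let $\gamma=\max\{1/2,1/\rho\}$. Fix $\kappa>\rho/2$, then $\rho'\in(\rho,2\kappa)$, and then $u$ with
$$\kappa(\gamma-1/\rho')<u<\kappa\gamma-1/2 .$$
Restrict to $\sigma\in[n^u,2n^u]$ and $\phi L^{2\gamma-1}\in[b_\phi/2,b_\phi]$. This has prior probability at least $n^{-C}$.

On $|z|=L^{1/\rho'}$ we have $|h(z)|\le n^{o(1)}$. By Cauchy's estimate, the Taylor coefficients of $h$ satisfy $|c_j|\le n^{o(1)}L^{-j/\rho'}$. Put $k=\lceil\kappa L/\log L\rceil$. Stirling's formula gives $\sigma_j=n^{u+o(1)}L^{-\gamma j}$ uniformly in $j\le k$. By the choice of the exponents, $|c_j|\le\sigma_j$ for $j<k$, and each of
$$\sum_{j\ge k}|c_j|,\qquad\sum_{j\ge k}2^j\sigma_j,\qquad\sum_{j<k}\sigma_jL^{-\gamma(k-j)}$$
is at most $n^{-1/2}$.

In (3), require $|Z_j-c_j/\sigma_j|\le L^{-\gamma(k-j)}$ for $j<k$ and $|Z_j|\le2^j$ for $j\ge k$. Then $\|d\|\le3n^{-1/2}$. These requirements have log-probability at least
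$$-\tfrac\gamma2k(k+1)\log L-Ck=-(\gamma\kappa^2/2+o(1))Q.$$
Let $\kappa\downarrow\rho/2$ and apply (4), noting that $\gamma\rho^2/8=\rho\bar\rho/16$.

(b) Put $k=\lceil n^{1/4}\rceil$. Restrict to $\sigma\in[k^k,2k^k]$ and $\phi\ge b_\phi/2$, which has prior probability at least $k^{-Ck}$. By Jackson's theorem, $h$ is within $C/k$ of a polynomial $\sum_{j<k}c_jx^j$. Its coefficients satisfy $|c_j|\le C3^k\le\sigma_j$. Set $c_j=0$ for $j\ge k$.

We have $\sigma_j\le Ck^k$ for all $j$, and $\sum_{j\ge3k}2^j\sigma_j\le1/k$. Require $|Z_j-c_j/\sigma_j|\le k^{-k-2}$ for $j<3k$ and $|Z_j|\le2^j$ otherwise. Then $\|d\|\le C/k$, and the log-probability is at least $-Ck^2\log k$. Apply (4). ∎

## EC.2. Locating the Amplitude

### EC.2.1. Tests under Adaptive Sampling

Divide $\mathcal X$ into $J$ equal cells, where $L^5\le J\le n$. Markov's inequality, applied on the cell where a best approximant has its largest absolute value, gives
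$$E_{\lceil L^2\rceil}(f)\le\delta\quad\Longrightarrow\quad|f|\ge\tfrac34\|f\|-2\delta\ \text{ throughout some cell.}\tag{5}$$

Fix $L^2\le\Gamma\le N\le n$ with $N$ an integer. Let $\mathcal G_n$ be the event that:

- every cell has at least $N$ visits by time $n$;
- $\max_{i\le n}|y_i|\le L/4$;
- over the first $N$ visits to each cell, the sums of $\epsilon_i=y_i-\mu^*(x_i)$ and of $\epsilon_i^2-1$ are at most $L\sqrt N$ in absolute value.

The noises at successive visits to a cell are independent $N(0,1)$. By Gaussian and chi-square tail bounds, the probability that the first condition holds but $\mathcal G_n$ fails is $O(n^{-2})$.

Call $\theta$ *admissible* if the surfaces with $E_{\lceil L^2\rceil}(g_l)>1/n$ have total weight at most $1/n$. Let $W$ be the total weight of the wild surfaces. For a large constant $C$, put
$$\bar v=\sum_{l\text{ tame}}w_l\big(\tau^2+(g_l-\mu^*)^2\big),\qquad\Delta=CL^4\big(J\Gamma/N+\sqrt{\Gamma/N}\big).$$

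**Lemma 3.** *Suppose that $\theta$ is admissible and $P_\theta(\mathcal G_n)>e^{-\Gamma}$. Then $W\le3J\Gamma/N$. Moreover, each cell contains a point where $|\bar g-\mu^*|\le\Delta$ and a point where $|\bar v-1|\le\Delta$.*

*Proof.* If $\tau>L$, each reward lies in $[-L/4,L/4]$ with conditional probability less than $1/e$, so $P_\theta(\mathcal G_n)\le e^{-n}$. Hence $\tau\le L$.

By (5) and the pigeonhole principle, there is a cell throughout which surfaces of total weight at least $(W-1/n)/J$ satisfy $|g_l|>L/4$. Each visit to it gives $|y|>L/4$ with probability at least half this weight. Thus $P_\theta(\mathcal G_n)\le\exp(-N(W-1/n)/(2J))$, which bounds $W$.

Let $Y$ be $y-\mu^*(x)$ clipped to $[-L^2,L^2]$. For a tame component, clipping changes the first two moments by at most $1/n$. Therefore
$$\mathbb E_\theta[Y|x]=\bar g(x)-\mu^*(x)+O(L^2W+1/n),\qquad\mathbb E_\theta[Y^2|x]=\bar v(x)+O(L^4W+1/n).$$
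Suppose that $|\bar g-\mu^*|>\Delta$ throughout a cell. By continuity, the sign of $\bar g-\mu^*$ is constant there. On $\mathcal G_n$ no clipping occurs, so the sum of $Y_i-\mathbb E_\theta[Y_i|x_i]$ over the first $N$ visits has absolute value at least $N\Delta/2$. The Azuma–Hoeffding inequality gives $P_\theta(\mathcal G_n)\le2\exp(-N\Delta^2/(2L^8))\le e^{-\Gamma}$, a contradiction. The same argument with $Y^2$ handles $\bar v$. ∎

### EC.2.2. A Set Carrying the Posterior

Let $\mu^*$ be entire of order at most $\rho$. Fix $0<r<1/2$ and take $J=\lceil L^5\rceil$, $N=\lceil n^{2r}\rceil$ and $\Gamma=L^2$. Then $\Delta=n^{-r+o(1)}$.

Call a sequence of sets $F$ *negligible* if $\int_FP_\theta(\mathcal G_n)\,d\Pi\le\exp(-(\rho\bar\rho/16+c)Q)$ for some $c>0$. By (1) and Lemma 2(a), outside an event of probability $O(n^{-2})$, an $r$-spread design gives such a set posterior mass at most $1/n$.

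Let $\mathcal F_n$ be the set where
$$|\beta|\le L,\qquad\sigma\le e^{L^2},\qquad\sum_{l>J}w_l\le1/n,\qquad\sum_{l:B_l>L}w_lB_l\le1/n .$$
Given $\nu\le L^2$, the first sum has mean $(\nu/(1+\nu))^J\le e^{-L^3/2}$. The second sum has mean at most $e^{-cL^2}$. Together with the tails of $\beta$, $\sigma$ and $\nu$, this gives $\Pi(\mathcal F_n^c)\le e^{-cL^2}$. By Lemma 1(a), every $\theta\in\mathcal F_n$ is admissible.

Let $\mathcal A_n$ be the part of $\mathcal F_n$ where the conclusions of Lemma 3 hold. Since $Q=o(L^2)$, the set $\mathcal A_n^c$ is negligible. On $\mathcal A_n$ we have $E_{\lceil L^2\rceil}(\bar g-\mu^*)\le(L+2)/n$, so (5) gives
$$\|\bar g-\mu^*\|\le2\Delta,\qquad W\le n^{-2r+o(1)}.\tag{6}$$
Applying Lemma 1(a) to the tame and the wild surfaces, respectively, gives
$$E_k(\mu^*)\le2\Delta+2L\sigma(C\phi/k)^{k/2}\quad(k\ge2),\tag{7}$$
$$\|\mu_\theta-\mu^*\|\le2\Delta+LW+\sigma(LW+1/n).\tag{8}$$

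**Lemma 4.** *Let $\mu^*$ have regular order $\rho$. Put $s_-=r(\rho-2)/2$ and $s_+=\bar\rho/(8r)-r$, and fix $u>s_+$.*

*(a) On $\mathcal A_n$ we have $\sigma\ge n^{s_--o(1)}$. If also $\sigma\le n^u$, then $\phi\ge L^{-C}$.*

*(b) The set $\mathcal A_n\cap\{\sigma>n^u\}$ is negligible.*

*(c) If $\rho>2$ and $r$ is close enough to $1/2$, the part of $\mathcal A_n$ where at least two of the first $J$ surfaces are tame is negligible.*

*Proof.* Let $k$ be the largest integer with $E_k(\mu^*)\ge4\Delta$. Regularity gives $k\sim\rho rL/\log L$, so $kL\sim\rho rQ$ and $k^2=o(Q)$. By (7), on $\mathcal A_n$,
$$\tfrac k2\log(k/\phi)\le\log\sigma+(r+o(1))L.\tag{9}$$
Both assertions of (a) follow.

On $\mathcal A_n$, some tame surface $l\le J$ has $w_l\ge1/(2J)$. Fix $l$ and condition on everything except $\xi_l$. Then (6) confines $\xi_l$ to a ball with a fixed center and radius $4J\Delta=n^{-r+o(1)}$. By Lemma 1(b) and (9), the conditional log-probability is at most
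$$-\tfrac k2(\log\sigma+rL)+o(Q).\tag{10}$$
For $\sigma>n^u$, this is at most $-(\rho r(u+r)/2-o(1))Q$. Since $\rho r(u+r)/2>\rho\bar\rho/16$, a union bound over $l$ proves (b).

For (c), we may assume $\sigma\le n^u$. Put $t=1-2/\rho$. Apply Lemma 1(b), with $\lfloor tk\rfloor$ in place of $k$ and $\delta=L$, to a second surface. By (9), its conditional log-probability of being tame, given the hyperparameters, is at most
$$-tk\log\sigma+\tfrac{t^2k}2(\log\sigma+rL)+o(Q).$$
The sum of this bound and (10) decreases in $\sigma$. By (a), it is at most its value at $\log\sigma=(s_--o(1))L$, which is
$$-\big(\rho^2r^2(1+t^2)/4-o(1)\big)Q.$$
For $r$ near $1/2$, the coefficient exceeds $\rho^2/16$. Take a union bound over pairs of surfaces. ∎

## EC.3. Proof of Proposition 1

Choose $r$ so close to $1/2$ that Lemma 4(c) applies, $1-2r<\eta$, and $|s_\pm-s|<\eta$. Put
$$\delta=n^{-\eta},\qquad U=1-w_1,\qquad U_0=n^{-1+\eta}.$$
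Note that $L^2\Delta=o(\delta)$. We work on $\mathcal G_n$, outside the exceptional events of Appendix EC.2.

**Step 1: One surface fits the data.** Off a negligible set, exactly one of the first $J$ surfaces is tame. Its weight is at least $1-W-1/n\ge1-U_0$. By (6), it is within $3\Delta$ of $\mu^*$. The bound on $\bar v$ then gives $|\tau-1|\le2\Delta$.

Given the hyperparameters and $G=\sum_lw_l\delta_{\xi_l}$, the surface labeled $1$ is an atom of $G$ chosen with probability equal to its weight (Pitman 1996). This remains true under $\Pi_n$, because the likelihood ignores labels. Hence, with posterior probability $1-o(1)$, we have $U\le U_0$ and $\omega=(\beta,\tau,\sigma,\phi,\xi_1)\in\Omega_n$, where
$$\Omega_n=\{|\beta|\le L,\ |\tau-1|\le2\Delta,\ \|g_1-\mu^*\|\le3\Delta,\ n^{s-\eta}\le\sigma\le n^{s+\eta},\ \phi\ge L^{-C}\}.$$

Let $q(y|x)=\sum_{l\ge2}(w_l/U)\varphi_\tau(y-g_l(x))$. The likelihood equals $\prod_i\varphi_\tau(y_i-g_1(x_i))$ times
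$$\sum_{S\subseteq\{1,\dots,n\}}U^{|S|}(1-U)^{n-|S|}\prod_{i\in S}\frac{q(y_i|x_i)}{\varphi_\tau(y_i-g_1(x_i))}.\tag{11}$$
Define $\tilde\Pi_n$ by keeping only the term $S=\emptyset$ in the posterior, restricting to $\{\omega\in\Omega_n,\ U\le U_0\}$, and normalizing.

For fixed $\omega$, integrate (11) against the prior on $\{U\le U_0\}$. The empty term gives $\mathbb E_\Pi[1_{U\le U_0}(1-U)^n]$. This lies between $(1-o(1))\Pi(U\le1/(nL))$ and $\Pi(U\le L/n)+1/n$. By (2),
$$\mathbb E_\Pi\big[1_{U\le U_0}(1-U)^n\big]\sim(L/b_\nu)^{-a_\nu}.\tag{12}$$
To obtain $\Pi_n\ge(1-o(1))\tilde\Pi_n$, it suffices to show that the other integrated terms total at most $n^{-\eta}$, simultaneously for all $\omega\in\Omega_n$.

**Step 2: Discretizing the hyperparameters.** On $\mathcal G_n$ and $\Omega_n$, we have $f^*(y_i|x_i)\le(1+\delta)\varphi_\tau(y_i-g_1(x_i))$ for all $i$. So the nonempty terms total at most
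$$\sum_{S\ne\emptyset}\sum_\pi(1+\delta)^{|S|}\,p(S,\pi)\,\frac{\mathcal N_{\vartheta,\pi}(y_S)}{\prod_{i\in S}f^*(y_i|x_i)}.\tag{13}$$
Here $\vartheta=(\beta,\tau,\sigma,\phi)$, and $\pi$ ranges over the partitions of $S$ according to surface. The density $\mathcal N_{\vartheta,\pi}$ is Gaussian with mean $\beta x_S$, independent blocks, and covariance $\sigma^2K_\phi+\tau^2I$ within each block. The numbers $p(S,\pi)\ge0$ depend on neither $\omega$ nor the data, and
$$\sum_\pi p(S,\pi)=\mathbb E_\Pi\big[1_{U\le U_0}U^{|S|}(1-U)^{n-|S|}\big].$$

There is a deterministic net of $n^{3\eta+o(1)}$ points $\vartheta'$ such that each $\omega\in\Omega_n$ has a net point with
$$|\beta'-\beta|\le\delta,\quad\tau'=1+2\delta,\quad1+\delta\le\sigma'/\sigma\le(1+\delta)^2,\quad1\le\phi'/\phi\le1+\delta/L^2.$$
We claim that $\mathcal N_{\vartheta,\pi}\le(1+C\delta)^{|S|}\mathcal N_{\vartheta',\pi}$ pointwise.

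First, for $|a|\le\delta$,
$$\sup_y\frac{\varphi_\tau(y-a)}{\varphi_{\tau'}(y)}=\frac{\tau'}\tau\exp\frac{a^2}{2(\tau'^2-\tau^2)}\le1+C\delta.$$
Applied inside the integral over the surfaces, this replaces $(\beta,\tau)$ by $(\beta',\tau')$.

Next, compare the block covariances $\Sigma=\sigma^2K_\phi+\tau'^2I$ and $\Sigma'=\sigma'^2K_{\phi'}+\tau'^2I$. The spectral density $p_\phi$ of $K_\phi$ is the $N(0,2\phi)$ density. Since $p_\phi\le\sqrt{\phi'/\phi}\,p_{\phi'}$, we have $\Sigma\preceq\Sigma'$. Conversely, $p_{\phi'}(t)\le e^{\delta/4}p_\phi(t)$ for $t^2\le\phi'L^2$. The remaining frequencies contribute at most $2n\sigma'^2e^{-L^2/4}I\preceq\delta I$ to $\Sigma'$. Thus $\Sigma\preceq\Sigma'\preceq(1+C\delta)\Sigma$. The ratio of the two Gaussian densities is at most $(\det\Sigma'/\det\Sigma)^{1/2}$, which proves the claim.

Consequently (13) is at most $H(\vartheta')$, defined as (13) with $\vartheta'$ in place of $\vartheta$ and $1+C\delta$ in place of $1+\delta$.

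**Step 3: The other surfaces are unused.** Fix $\vartheta'$, $S$ and $\pi$. The density ratio in $H(\vartheta')$ is the likelihood ratio of the following experiment. The policy is unchanged. The rounds in each block of $\pi$ are answered by one independent noisy surface with parameters $\vartheta'$, and all other rounds are answered by $f^*$.

In this experiment, the first reward in $S$ is conditionally Gaussian with variance at least $\sigma'^2$. So $\mathcal G_n$ has probability at most $L/\sigma'$. By the binomial theorem and $n\delta U_0=1$,
$$\mathbb E\big[1_{\mathcal G_n}H(\vartheta')\big]\le\frac L{\sigma'}(1+C\delta U_0)^n\le CLn^{\eta-s}.$$
By Markov's inequality and a union bound, $H\le n^{-\eta}$ on the whole net, outside an event of probability $O(n^{6\eta-s})$. This is the bound required in Step 1.

**Step 4: The law $\tilde\Pi_n$.** Under $\tilde\Pi_n$, the pair $(\nu,w)$ is independent of $\omega$. Its law is the prior reweighted by $1_{U\le U_0}(1-U)^n$. Given all these variables, the $\xi_l$ with $l\ge2$ are independent prior paths.

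Define $n^{-T_n}=(\sum_{l\ge2}w_l^2)^{1/2}$. Then $\sum_{l\ge2}w_l\xi_l=\sigma n^{-T_n}\chi$, with $\chi$ as stated. The remainder $e=g_1-\mu^*-U\xi_1$ has norm at most $3\Delta+CLU_0$, and the TVD is at most $U_0+C\Delta$. Both bounds are less than $n^{-1/2+\eta}$.

By (2) and (12), $\tilde\Pi_n(U\le n^{-t})\to t^{-a_\nu}$ for every $t>1$. Hence $-\log U/L$ converges in law to $T$. Also $UV_2\le n^{-T_n}\le U$, and (12) gives
$$\tilde\Pi_n(V_2\le L^{-a_\nu-1})\le CL^{a_\nu}\,\Pi(V_2\le L^{-a_\nu-1})\le C/L.$$
So $T_n$ has the same limit. ∎

## EC.4. Proof of Theorem 1

By Chernoff's bound, for every $r<1/2$ the design is $r$-spread with probability tending to one.

**Part (b).** Apply Proposition 1 with $\eta<\min\{s/6,\,t+1/2,\,1/4\}$. This gives the TVD assertion. Since $|\chi(0)|\le\|\chi\|\le B$, we have $\log\|\chi\|/L\to0$ in probability, uniformly in $\phi$. So, with probability tending to one, $\Pi_n(\|\mu_\theta-\mu^*\|>n^t)$ lies between $\mathbb P(T<s-t-\eta)-o(1)$ and $\mathbb P(T<s-t+\eta)+o(1)$. Let $\eta\downarrow0$.

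**Part (a).** Fix $0<\eta<1$.

*Step 1: The hypothesis forces $\sigma\le n^{1+\eta}$.* Introduce the latent surface of each observation, and let $K\ge1$ be the number of distinct ones. We use two standard conjugacy facts (Ferguson 1973, Escobar and West 1995).

First, given the latent surfaces and the other hyperparameters, $\nu$ has density proportional to
$$\nu^{a_\nu+K-2}e^{-b_\nu\nu}\prod_{1\le i<n}(1+\nu/i)^{-1}.$$
Its ratio to the gamma density with shape $a_\nu$ and rate $b_\nu+\sum_{i<n}1/i$ is increasing. Hence $\nu\ge1/L$ with conditional probability at least $c$.

Second, given $\nu$ as well, $G$ gives mass $\gamma_\nu/(\gamma_\nu+\gamma_n)$ to an independent prior Dirichlet process. Here $\gamma_\nu$ and $\gamma_n$ are independent unit-rate gamma variables with the indicated shapes. The first atom of that process receives an independent fraction $V\sim\mathrm{Beta}(1,\nu)$ of this mass.

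For $1/L\le\nu\le n$, put $\nu_+=\max\{1,\nu\}$. The following events hold jointly with probability at least $c$:
$$\gamma_\nu\ge6\nu_+n^{-\eta/2},\qquad V\ge1/(2\nu_+),\qquad\gamma_\nu+\gamma_n\le3n.$$
Indeed, for $\nu\le1$ the first fails with probability at most $\mathbb P(\gamma_{1/L}<6n^{-\eta/2})\to e^{-\eta/2}$. For $\nu\ge1$, the Paley–Zygmund inequality gives it probability at least $1/8$. The second event has probability at least $1/2$, and the third has probability $1-o(1)$.

On these events, the atom has weight at least $n^{-1-\eta/2}$. Its value at $0$ is an independent $N(0,\sigma^2)$ variable. Therefore
$$\Pi_n(|\mu_\theta(0)|>n^{\eta/2})\ge c\,\Pi_n(\sigma>n^{1+\eta})-\Pi_n(\nu>n).$$
The last term vanishes in probability by (1) and Lemma 2(b). The hypothesis now gives $\Pi_n(\sigma\le n^{1+\eta})\to1$ in probability.

*Step 2: The order is finite.* Use Lemma 3 with $J=\lceil n^{0.1}\rceil$, $N=\lceil n^{0.85}\rceil$ and $\Gamma=n^{0.6}$. Then $\mathbb P(\mathcal G_n)\to1$ and $\Delta\le n^{-0.1}$. Jensen's inequality gives $\Pi(\sum_lw_lB_l>n)\le Ce^{-n}$. By (1), Lemma 2(b) and Step 1, the conditions
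$$\sigma\le n^2,\qquad\sum_lw_lB_l\le n,\qquad P_\theta(\mathcal G_n)>e^{-\Gamma}$$
have posterior probability tending to one. In particular, some $\theta$ satisfies them for each large $n$.

This $\theta$ is admissible. Its $\bar g$ is within $(L+1)/n$ of a polynomial of degree at most $L^2$, which is $2L^5$-Lipschitz by Markov's inequality. Lemma 3 then gives $\|\bar g-\mu^*\|\le n^{-0.09}$. Hence
$$E_k(\mu^*)\le n^{-0.09}+n^3(C/k)^{k/2}$$
for all $k\ge2$ and all large $n$. Taking $n=\lceil k^{k/8}\rceil$ gives $E_k(\mu^*)\le k^{-ck}$. So $\mu^*$ is entire of finite order.

*Step 3: The order is at most six.* Appendix EC.2.2 now applies, so $\mathcal A_n\cap\{\sigma\le n^{1+\eta}\}$ is nonempty for all large $n$. Use (7) with $n=\lceil k^{k/3}\rceil$:
$$E_k(\mu^*)\le k^{-(r/3-o(1))k}+k^{-(1/6-\eta/3-o(1))k}.$$
Let $r\uparrow1/2$ and $\eta\downarrow0$, and apply the Bernstein–Varga theorem. ∎

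## EC.5. Proof of Theorem 2 and Corollary 1

### EC.5.1. Upper Bounds

A maximizer of a function $h$ has instantaneous regret at most $2\|h-\mu^*\|$. The exploration rounds cost $O(\sum_{i\le n}\zeta_i)$ in total. If $\zeta_n\ge cn^{-\lambda}$ and $2r<1-\lambda$, then the design is $r$-spread with probability $1-O(n^{-2})$.

Suppose that $\bar\rho<6(1-\lambda)^2$. Choose such an $r$ with $\bar\rho<24r^2$, which is equivalent to $s_+<2r$. Take $u\in(s_+,2r)$. By Lemma 4(b), (6) and (8), we have $\|\mu_\theta-\mu^*\|\le n^{-c}$ off a negligible set. This proves the polynomial bound in Theorem 2(a).

For $\zeta_n=1/\log(n+2)$, the same argument covers every $\rho<6$. The case $\rho=6$ follows from Theorem 1(b) by letting $t\uparrow0$.

For Corollary 1, use (6) for every $r<(1-\lambda)/2$. The proof of (6) applies unchanged when $w_1=1$. In that case $W<1$ forces $W=0$, so $\bar g=\mu_\theta$. ∎

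### EC.5.2. The Lower Bound

Since $s>1$, choose $\eta<1/4$ with $s-6\eta>1$, and take $r$ from Proposition 1. Call time $n$ *active* if $\Pi_n\ge\tilde\Pi_n/2$. This is a property of $\mathcal H_n$. Uniformly over policies,
$$\mathbb P(\text{the design is }r\text{-spread at time }n,\text{ but }n\text{ is not active})\le Cn^{-1-c}.\tag{14}$$

Under $\tilde\Pi_n$, the event $T_n\le1+\eta$ has probability at least $c$ and is independent of $(\phi,\chi)$. On this event $\sigma n^{-T_n}\ge n^{4\eta}$. So $\mu_\theta$ is a positive multiple of a function within $n^{-\eta}$ of $\chi$.

**Step 1: Active times incur constant regret.** Suppose that the endpoint $1$ is not a maximizer. The other case is symmetric. Choose $a\in(0,1/2)$ with $\mu^*\le\max\mu^*-a$ on $[1-4a,1]$.

Put $\psi_\phi=(\chi-\chi(0))/\sqrt\phi$. Under the coupling (3), $\psi_\phi$ is continuous in $\phi\in[0,b_\phi]$ in supremum norm, with $\psi_0(x)=\sqrt2Z_1x$. The probability that $\sup_x|\psi_\phi(x)-x|<a$ is positive at each $\phi$, and it is lower semicontinuous by Fatou's lemma. It is therefore bounded below on $[0,b_\phi]$.

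Since $n^{-\eta}/\sqrt\phi\le a$, this event and $T_n\le1+\eta$ force every maximizer of $\mu_\theta$ into $[1-4a,1]$. A uniform action also falls there with constant probability. Thus, for every schedule and every large active $n$,
$$\mathbb E\big[\max\mu^*-\mu^*(x_{n+1})\mid\mathcal H_n\big]\ge c.\tag{15}$$

**Step 2: Active times explore.** Let $I\subseteq\mathcal X$ be an interval of length at least $L^{-6}$ with center $x_0$. The function $h=K_\phi(\cdot,x_0)$ equals $1$ at $x_0$ and is at most $1-c\phi L^{-12}$ outside $I$. Recall that $\phi\ge L^{-C}$. For a large constant $C'$, the events $\|\chi-h\|\le L^{-C'}$ and $T_n\le1+\eta$ therefore force every maximizer of $\mu_\theta$ into $I$.

The function $h$ has norm one in the reproducing kernel Hilbert space of $K_\phi$. The Cameron–Martin inequality (van der Vaart and van Zanten 2008) gives $\mathbb P(\|\chi-h\|\le\delta)\ge e^{-1/2}\,\mathbb P(\|\chi\|\le\delta)$. By Lemma 1(c), at every large active time,
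$$\mathbb P(x_{n+1}\in I\mid\mathcal H_n)\ge\exp(-C(\log L)^2)=n^{-o(1)}.\tag{16}$$
A uniform action satisfies the same bound, so (16) holds for every schedule.

**Step 3: Activity persists with positive probability.** The posterior is equivalent to the prior, under which $\mu_\theta$ has full support in $C(\mathcal X)$. So TS always gives positive probability to every subinterval.

Fix a large $n_0$ and define an auxiliary policy. In each of the first $n_0$ rounds, it selects one of $n_0$ equal subintervals uniformly at random. It then draws from the TS action law conditioned on that subinterval. Afterwards it follows TS. Its law $\mathbb P'$ on infinite histories is absolutely continuous with respect to the law $\mathbb P$ of TS.

Under $\mathbb P'$, suppose that $n$ is the first inactive time at or after $n_0$. In every round of $(n/2,n]$, each of the $\lceil L^5\rceil$ cells had conditional probability at least $n^{-o(1)}$. This holds by construction up to round $n_0$, and by (16) afterwards.

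By Chernoff's bound for adapted indicators, the probability that these conditional bounds hold but the design is not $r$-spread is at most $\exp(-n^{1-o(1)})$. Combining this with (14),
$$\mathbb P'(\text{some }n\ge n_0\text{ is inactive})\le\sum_{n\ge n_0}Cn^{-1-c}<1$$
for large $n_0$, because the constants do not depend on $n_0$.

By absolute continuity, $p=\mathbb P(\text{every }n\ge n_0\text{ is active})$ is positive. Then (15) gives $\mathcal R_n\ge cp\,(n-n_0)$. ∎

## EC.6. Verification of the Examples

The function $f(x)=e^{-x^q}$ is entire of order $q$, so $E_k(f)\le k^{-(1/q-o(1))k}$.

For the reverse bound, let $p_i$ be a best approximant of degree less than $i$. By Bernstein's growth bound, $f=p_k+\sum_{i\ge k}(p_{i+1}-p_i)$ uniformly on the unit disc. Split the sum at $i=2k$. Every Taylor coefficient $a_j$ of $f$ with $j\ge k$ then satisfies
$$|a_j|\le2\sum_{i\ge k}3^iE_i(f)\le C9^kE_k(f)+k^{-(2/q-o(1))k}.$$
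Choose $j\in[k,k+q)$ divisible by $q$. Then $|a_j|=1/(j/q)!=k^{-(1/q+o(1))k}$, so $E_k(f)\ge k^{-(1/q+o(1))k}$.

Thus $f$ has regular order $q$. Since $f(1)<f(0)$, Theorem 2(b) applies for every $q\ge7$. ∎
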